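# Fairness Overfitting One Sample at a Time: A Short Proof of the Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that treats two groups alike on its training set may fail to do so on new data. Laakom, Chen, Schmidhuber and Bu (2025) bound this gap in terms of group imbalance and the mutual information (MI) between the hypothesis and subsets of $m$ of the $n$ training samples. We give a short proof of their bound for $m=n$, with the same constant and for the absolute value of the gap. It uses a telescoping sum, Pinsker's inequality and the update rule for a running mean. For every $m<n$ the published statement is false, as a binary example shows. For these $m$, our proof gives the published bound for the gap measured on $m$ samples, which is the quantity that the original argument works with. The method also covers conditional mutual information (CMI) and equalized odds.

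## 1. Introduction

When a classifier makes decisions about people, fairness is usually enforced on the training data, although it matters on the cases that arrive later. Guarantees for the transfer from one to the other were given for particular algorithms by Woodworth et al. (2017) and Agarwal et al. (2018), and for randomized classifiers by Oneto et al. (2020).

Laakom et al. (2025), cited below as [L], treat arbitrary algorithms. Their main result, Theorem 1 of [L], bounds the generalization error of demographic parity (DP). Its derivation combines a four-case sensitivity calculation, the Efron–Stein inequality, Hoeffding's lemma and the Donsker–Varadhan formula. We know of no other proof. Appendix A reviews related work.

**What does the bound actually require?** It is enough to replace the training samples by fresh ones, one at a time. Each replacement costs at most a sensitivity times a total variation distance, and the MI controls the sum of the squared distances. Every intermediate sample is i.i.d., so the sensitivity enters only through its mean square.

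This paper makes three contributions.

- We prove Theorem 1 of [L] for $m=n$, and a corrected form with the same right-hand side for all $m$ (Theorem 1). The proof needs no variance bound, exponential moment or variational formula.
- We show that the statement as printed fails for every pair $2\le m<n$ (Proposition 1). It therefore cannot be proved in its full printed range, and $m=n$ is exactly the case that is true.
- We obtain the corresponding forms of Theorems 2, 3 and 6 of [L] from the same two lemmas. We also show that its Theorems 4 and 5 fail even for $m=n$.

**Notations:** Spaces are standard Borel, functions are measurable and logarithms are natural. The sequence $v$ with its $i$th entry replaced by $a$ is $v^{i\to a}$. The family of $m$-element subsets of $\{1,\dots,n\}$ is $C_n^m$, and $v_u=(v_i)_{i\in u}$. We write $I_z$ for MI under the conditional law given the value $z$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Besides the chain rule and data processing for MI, we use two textbook facts:

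$$
|\mathbb E_P\phi-\mathbb E_Q\phi|\le(\sup\phi-\inf\phi)\,\mathrm{TV}(P,Q),
\qquad
\mathrm{TV}(P,Q)^2\le\tfrac12 D(Q\|P).
\tag{1}
$$

The first holds for every bounded $\phi$. The second is Pinsker's inequality.

## 2. Fairness Generalization Error

### 2.1 Problem Formulation

The training set $S$ consists of $n$ i.i.d. triples $Z_i=(X_i,T_i,Y_i)$, with features $X_i$, sensitive attribute $T_i\in\{0,1\}$ and label $Y_i$. Put $V_i=(X_i,T_i)$ and $V=(V_1,\dots,V_n)$. An algorithm $P_{W|S}$ returns a hypothesis $W$, and predictions satisfy $0\le f(w,x)\le1$ throughout.

Let $v$ be a sequence of pairs $(x_i,t_i)$ of any length, and let $n_t(v)$ count its entries with $t_i=t$. The smoothed group means and the DP loss are

$$
\mu_t(w,v)=\frac{1}{n_t(v)+2}\sum_{i:\,t_i=t}f(w,x_i),
\qquad
\ell(w,v)=|\mu_0(w,v)-\mu_1(w,v)|.
$$

Group imbalance is measured by

$$
\beta(v)=\frac1{n_0(v)+2}+\frac1{n_1(v)+2},
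$$

which [L] writes as $1/\mathbb H(n_0,n_1)$.

**Definition 1.** Let $V'$ be a copy of $V$ independent of $(W,V)$. The fairness generalization error and its $m$-sample version are

$$
\overline{\mathrm{gen}}=\mathbb E\big[\ell(W,V')-\ell(W,V)\big],
\qquad
\overline{\mathrm{gen}}_m=\frac1{|C_n^m|}\sum_{u\in C_n^m}\mathbb E\big[\ell(W,V'_u)-\ell(W,V_u)\big].
$$

Thus $\overline{\mathrm{gen}}_n=\overline{\mathrm{gen}}$. Theorem 1 of [L] asserts that $\overline{\mathrm{gen}}\le B_m$ for $2\le m\le n$, where

$$
B_m=\frac1{|C_n^m|}\sum_{u\in C_n^m}\sqrt{\frac m2\,\mathbb E\big[\beta(V_u)^2\big]\,I(W;V_u)} .
\tag{2}
$$

*Remark 1.* The hypothesis in [L] is written $|f|\in[0,1]$. We read it as $f\in[0,1]$, because the proof of Lemma 3 of [L] explicitly uses nonnegativity. For signed predictions in $[-1,1]$, our proof of Theorem 1 gives $2B_m$ in place of $B_m$.

### 2.2 Key Challenges

- **The sensitivity is random.** One sample can move the loss by an amount of order $\beta(v)$. The usual bounded-differences argument pays $\sup_v\beta(v)^2>1/4$, whereas (2) contains only $\mathbb E[\beta^2]$.

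- **A variance bound does not control exponential moments.** The proof in [L] passes from $\mathrm{Var}(\xi)\le\sigma^2$ to $\log\mathbb E e^{\lambda(\xi-\mathbb E\xi)}\le\lambda^2\sigma^2/2$ by citing Hoeffding's lemma. That lemma needs a bound on the range. The implication fails, for instance, when $\xi$ is Bernoulli$(1/4)$, $\sigma^2=\mathrm{Var}(\xi)$ and $\lambda>0$ is small, since the third cumulant is positive. Our proof avoids this step.

- **The loss is not an average over subsets.** The proof in [L] begins by identifying $\overline{\mathrm{gen}}$ with $\overline{\mathrm{gen}}_m$. This is valid for an average of per-sample losses, but not for $\ell$. We keep the two quantities apart.

## 3. General Methodology

The following lemma contains all the probability needed for Theorem 1.

**Lemma 1.** Let $U=(U_1,\dots,U_m)$ have independent coordinates, let $W$ be jointly distributed with $U$, and let $U'$ be a copy of $U$ independent of $(W,U)$. Suppose that bounded functions $g$ and $c>0$ satisfy

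$$
|g(w,v^{i\to a})-g(w,v^{i\to b})|\le c(v)\qquad\text{for all }w,v,i,a,b.
\tag{3}
$$

Then

$$
\big|\mathbb E[g(W,U')-g(W,U)]\big|\le\sqrt{\frac m2\,\mathbb E[c(U)^2]\,I(W;U)} .
$$

Appendix B gives the proof, which moves from $U'$ to $U$ one coordinate at a time.

*Remark 2.* The intermediate sequences depend on $W$, but each has the same marginal law as $U$. Since $c$ does not involve $w$, only this marginal law matters. This is why the bound contains the mean of $c^2$ rather than its supremum.

## 4. Demographic Parity

### 4.1 Mutual Information-based Bounds

To check (3), we delete the $i$th sample and insert an arbitrary one in its place.

**Lemma 2.** Fix $w,v,i,t$. As $a$ varies, $\mu_t(w,v^{i\to a})$ stays in an interval of length at most $1/(n_t(v)+2)$. Hence $g=\ell$ satisfies (3) with $c=\beta$.

The proof, in Appendix C.1, is the update rule for a running mean. Together the two lemmas give the main result.

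**Theorem 1 (MI bound).** For every $m\in\{1,\dots,n\}$, we have $|\overline{\mathrm{gen}}_m|\le B_m$. In particular,

$$
|\overline{\mathrm{gen}}|\le\sqrt{\frac n2\,\mathbb E\Big[\Big(\frac1{n_0(V)+2}+\frac1{n_1(V)+2}\Big)^2\Big]\,I(W;V)} .
$$

The complete proof consists of Appendices B, C.1 and C.2.

Information about subsets does control the full-sample error once a subsampling term is added. Section 6 shows that some additional term is unavoidable.

**Corollary 1.** For every $m\in\{1,\dots,n\}$,

$$
|\overline{\mathrm{gen}}|\le B_m+4\sqrt{\mathbb E\,\beta(V_1,\dots,V_m)} .
$$

The proof is in Appendix C.3.

### 4.2 Conditional Mutual Information-based Bounds

In the setting of Steinke and Zakynthinou (2020), $Z_{[2n]}=(Z_i^0,Z_i^1)_{i\le n}$ consists of $2n$ i.i.d. samples, and $R$ is an independent uniform element of $\{0,1\}^n$. The algorithm is trained on $S=(Z_i^{R_i})_{i\le n}$, while $\bar S=(Z_i^{1-R_i})_{i\le n}$ is held out. Following Harutyunyan et al. (2021), let $F_u=(f(W,X_i^0),f(W,X_i^1))_{i\in u}$ be the table of predictions.

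**Theorem 2 ($f$-CMI and CMI bounds).** For every $m\in\{1,\dots,n\}$,

$$
|\overline{\mathrm{gen}}_m|\le\frac1{|C_n^m|}\sum_{u\in C_n^m}\mathbb E_{Z_{[2n]}}\sqrt{\frac m2\,\mathbb E_{R_u}\big[(\beta(S_u)+\beta(\bar S_u))^2\big]\,I_{Z_{[2n]}}(F_u;R_u)} .
$$

The same inequality holds with $W$ in place of $F_u$.

For $m=n$, these are Theorems 3 and 2 of [L], respectively. Appendix C.4 derives them by applying Lemma 1 to the selection bits.

## 5. Equalized Odds

Let the labels be binary. Define counts $n_{t,y}(z)$ and smoothed means $\mu_{t,y}(w,z)$ as before, using the four cells $\{T=t,Y=y\}$ in place of the two groups. The equalized odds (EO) loss is

$$
\ell^{\mathrm{EO}}=|\mu_{0,0}-\mu_{1,0}|+|\mu_{0,1}-\mu_{1,1}|.
$$

Define $\overline{\mathrm{gen}}^{\mathrm{EO}}_m$ as in Definition 1, with this loss and with the triples $Z_i$ in place of $V_i$.

**Theorem 3 (EO bound).** For every $m\in\{1,\dots,n\}$,

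$$
|\overline{\mathrm{gen}}^{\mathrm{EO}}_m|\le\frac1{|C_n^m|}\sum_{u\in C_n^m}\sqrt{2m\,\mathbb E\Big[\frac1{(\min_{t,y}n_{t,y}(Z_u)+2)^2}\Big]\,I(W;Z_u)} .
$$

For $m=n$, this is Theorem 6 of [L]. The proof is in Appendix D.

## 6. Counterexamples

**Proper subsets:** In Theorem 1, $\overline{\mathrm{gen}}_m$ cannot be replaced by $\overline{\mathrm{gen}}$ when $m<n$, even with a larger constant.

**Proposition 1.** Let $X_i=T_i$ be Bernoulli$(p)$, let $f(w,x)=wx$ for $w\in\{0,1\}$, and put $N=\sum_iT_i$.

1. If $p=1/2$ and $W=\mathbf 1\{N\text{ is even}\}$, then $B_m=0$ for every $m<n$, while
$$
\overline{\mathrm{gen}}=\frac1{2^n(n+1)(n+2)}>0 .
$$
2. If $p=1/n$ and $W=\mathbf 1\{N=0\}$, then $\overline{\mathrm{gen}}\ge1/24$ for all $n\ge2$, while $B_m\to0$ whenever $m=o(\sqrt n)$.

The first part covers every $m<n$. For $n=3$ and $m=2$, it turns the published inequality into $1/160\le0$. The second part shows that the violation can have constant size.

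**Loss-based information:** Theorems 4 and 5 of [L] replace the information term of our Theorem 2 by smaller ones. The former uses the information between a pair of losses and $R_u$. The latter uses the information between a loss difference and one selection bit.

**Proposition 2.** There is a learning problem in which $\overline{\mathrm{gen}}\to1$, while the right-hand sides of Theorems 4 and 5 of [L] at $m=n$ are $O(\sqrt{(\log n)/n})$.

Both propositions are proved in Appendix E.

## 7. Conclusion & Future Work

The full-sample MI bound for fairness follows, with its published constant, from replacing one sample at a time. For proper subsets the same argument bounds the $m$-sample error, and the full-sample error needs an extra term. We have not determined the best such term, nor whether the factor $2$ for signed predictions can be removed.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.
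- Bastian, J., Leblanc, B., Germain, P., Habrard, A., Largeron, C., Metzler, G., Morvant, E., and Viallard, P. PAC-Bayesian generalization guarantees for fairness on stochastic and deterministic classifiers. arXiv:2602.11722, 2026.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
- Harutyunyan, H., Raginsky, M., Ver Steeg, G., and Galstyan, A. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.
- Harutyunyan, H., Ver Steeg, G., and Galstyan, A. Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915, 2022.
- [L] Laakom, F., Chen, H., Schmidhuber, J., and Bu, Y. Fairness overfitting in machine learning: An information-theoretic perspective. *ICML*, PMLR 267:32078–32115, 2025. arXiv:2506.07861.
- Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.
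- Marton, K. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.
- Maurer, A. A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191, 2017.
- Oneto, L., Donini, M., Pontil, M., and Shawe-Taylor, J. Randomized learning and generalization of fair and private classifiers: From PAC-Bayes to stability and differential privacy. *Neurocomputing*, 416:231–243, 2020.
- Rodríguez-Gálvez, B., Bassi, G., Thobaben, R., and Skoglund, M. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Woodworth, B., Gunasekar, S., Ohannessian, M. I., and Srebro, N. Learning non-discriminatory predictors. *COLT*, 2017.
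- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A. Extra Related Work

**Transportation Method:** Applying Pinsker's inequality coordinatewise and summing by the chain rule is due to Marton (1986), and Lemma 1 adapts her argument. The closest result we know with random sensitivities comes from her conditional transportation inequality (Marton, 1996; Boucheron et al., 2013, Chapter 8). It assumes a Lipschitz condition between arbitrary pairs of sequences, and gives a one-sided sub-Gaussian bound with variance factor $\mathbb E\sum_ic_i^2$. With $c_i=\beta$, that factor would lead to $2B_m$. The telescoping sequence we use is familiar from proofs of the Efron–Stein inequality; see Maurer (2017, Section 2.4).

**Information-theoretic Bounds:** MI bounds on generalization go back to Russo and Zou (2016) and Xu and Raginsky (2017). Rodríguez-Gálvez et al. (2021) derive such bounds through Wasserstein and total variation distances. Harutyunyan et al. (2022) use parity to rule out single-sample bounds on the squared generalization gap. The first part of Proposition 1 uses the same idea.

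**Fairness Generalization:** The setting, the form of the bounds and the sensitivity $\beta$ are from [L]. Lemma 2 is a slightly stronger form of its Lemma 3, proved here from scratch. Bastian et al. (2026) give PAC-Bayesian fairness guarantees by treating the two groups separately. Those are high-probability bounds of a different form from (2).

## B. Proof of Lemma 1 in Section 3

For $0\le i\le m$, let

$$
H_i=(U_1,\dots,U_i,U'_{i+1},\dots,U'_m).
$$

Then $H_0=U'$, $H_m=U$, and every $H_i$ has the law of $U$.

Put $\delta_i=\mathrm{TV}(P_{U_i},P_{U_i|W,U_{<i}})$. Pinsker's inequality, the independence of $U_i$ and $U_{<i}$, and the chain rule give

$$
\sum_{i=1}^m\mathbb E\delta_i^2\le\frac12\sum_{i=1}^mI(U_i;W,U_{<i})=\frac12\sum_{i=1}^mI(U_i;W\mid U_{<i})=\frac12I(W;U).
\tag{4}
$$

Condition on $G_i=(W,U_{<i},U'_{>i})$, and let $\phi(a)=g(W,(U_{<i},a,U'_{>i}))$. Then $g(W,H_{i-1})=\phi(U_i')$ and $g(W,H_i)=\phi(U_i)$. The conditional laws of $U_i'$ and $U_i$ are $P_{U_i}$ and $P_{U_i|W,U_{<i}}$. By (3), $\sup\phi-\inf\phi\le c(H_i)$ whatever value $U_i$ takes. The first inequality in (1) therefore gives, almost surely,

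$$
\big|\mathbb E[g(W,H_{i-1})-g(W,H_i)\mid G_i]\big|\le c(H_i)\,\delta_i .
$$

Take expectations, sum over $i$, and apply Cauchy–Schwarz and (4):

$$
\big|\mathbb E[g(W,U')-g(W,U)]\big|\le\sum_{i=1}^m\mathbb E[c(H_i)\delta_i]\le\sqrt{m\,\mathbb E[c(U)^2]}\,\sqrt{\tfrac12I(W;U)} .\qquad\blacksquare
$$

## C. Proofs of the Results in Section 4

### C.1 Proof of Lemma 2

Delete the $i$th entry of $v$. Let $k$ and $\mu\in[0,1]$ be the size and smoothed mean of group $t$ in what remains, so that its predictions sum to $(k+2)\mu$. Inserting $a=(x,s)$ gives

$$
\mu_t(w,v^{i\to a})=\mu+\mathbf 1\{s=t\}\,\frac{f(w,x)-\mu}{k+3}.
\tag{5}
$$

The last term lies in $\big[\frac{-\mu}{k+3},\frac{1-\mu}{k+3}\big]$, since this interval contains $0$. Its length is $1/(k+3)\le1/(n_t(v)+2)$, because $n_t(v)\le k+1$. The claim about $\ell$ follows from the triangle inequality. $\blacksquare$

If $f\in[-1,1]$, then $\mu\in[-1,1]$ and the interval becomes $\big[\frac{-1-\mu}{k+3},\frac{1-\mu}{k+3}\big]$. This gives the factor $2$ in Remark 1.

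### C.2 Proof of Theorem 1

By Lemma 2, Lemma 1 applies with $U=V_u$, $g=\ell$ and $c=\beta$. Average the resulting inequality over $u\in C_n^m$. $\blacksquare$

### C.3 Proof of Corollary 1

Fix $w$ and a sequence $v$ of length $n$, and draw $u$ uniformly from $C_n^m$. Let $\bar f\in[0,1]$ be the ordinary average prediction in group $t$ of $v$, with $\bar f=0$ if the group is empty.

Given $n_t(v_u)=k$, the selected members of this group are $k$ draws without replacement. Their predictions have variances at most $1/4$ and nonpositive covariances. Hence $\mu_t(w,v_u)$ has conditional variance at most $k/(4(k+2)^2)$. Its conditional mean $\frac{k}{k+2}\bar f$ is within $2/(k+2)$ of $\mu_t(w,v)=\frac{n_t(v)}{n_t(v)+2}\bar f$. Therefore

$$
\mathbb E_u\big[(\mu_t(w,v_u)-\mu_t(w,v))^2\mid n_t(v_u)=k\big]\le\frac{k/4+4}{(k+2)^2}\le\frac2{k+2}.
$$

Using $(a+b)^2\le2a^2+2b^2$ for the two groups, we get

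$$
\mathbb E_u\big[(\ell(w,v_u)-\ell(w,v))^2\big]\le4\,\mathbb E_u\beta(v_u).
$$

Apply this to $(W,V)$ and to $(W,V')$. By Cauchy–Schwarz,

$$
|\overline{\mathrm{gen}}-\overline{\mathrm{gen}}_m|\le4\sqrt{\mathbb E\,\beta(V_1,\dots,V_m)},
$$

and Theorem 1 finishes the proof. $\blacksquare$

### C.4 Proof of Theorem 2

The held-out set $\bar S$ is a copy of $S$ independent of $(W,S)$. Thus $\overline{\mathrm{gen}}_m$ is the average over $u$ of $\mathbb E[\ell(W,\bar S_u)-\ell(W,S_u)]$.

Fix $u$ and condition on $Z_{[2n]}=z$. The loss difference is then a function $g(F_u,R_u)$, and the bits of $R_u$ remain independent and uniform. Changing one bit replaces one entry of $S_u$ and one entry of $\bar S_u$. By Lemma 2, condition (3) holds with $c=\beta(S_u)+\beta(\bar S_u)$, viewed as a function of the bits.

Flipping all the bits negates $g$, so $\mathbb E\,g(F_u,R'_u)=0$ for an independent copy $R_u'$. Apply Lemma 1 to the pair $(F_u,R_u)$, then average over $z$ and $u$.

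The version with $W$ follows from the data processing inequality $I_z(F_u;R_u)\le I_z(W;R_u)$. $\blacksquare$

## D. Proof of Theorem 3 in Section 5

Identity (5) holds with cells in place of groups. Passing from $z^{i\to a}$ to $z^{i\to b}$ therefore changes $\mu_{t,y}$ by at most $1/(n_{t,y}(z)+2)$. Only the cells containing $a$ or $b$ are affected, so $\ell^{\mathrm{EO}}$ satisfies (3) with

$$
c(z)=\frac2{\min_{t,y}n_{t,y}(z)+2}.
$$

Apply Lemma 1 with $U=Z_u$ and average over $u$. $\blacksquare$

## E. Proofs of the Results in Section 6

### E.1 Proof of Proposition 1

In both parts $\ell(w,V)=wN/(N+2)$, so

$$
\overline{\mathrm{gen}}=-\mathrm{Cov}\Big(W,\frac N{N+2}\Big)=2\,\mathrm{Cov}\Big(W,\frac1{N+2}\Big).
$$

*Part 1.* The parity of $n$ fair bits is independent of any proper subset of them. Hence $B_m=0$ for $m<n$. Since $2W-1=(-1)^N$ has mean zero,

$$
\overline{\mathrm{gen}}=\mathbb E\,\frac{(-1)^N}{N+2}=\int_0^1s\,\mathbb E\big[(-s)^N\big]\,ds=\int_0^1s\Big(\frac{1-s}2\Big)^nds=\frac1{2^n(n+1)(n+2)} .
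$$

*Part 2.* The training loss is zero, and $\mathbb P(N=0)=(1-1/n)^n\in[1/4,1/2]$. Thus

$$
\overline{\mathrm{gen}}=\mathbb P(N=0)\,\mathbb E\frac N{N+2}\ge\frac14\cdot\frac13\cdot\mathbb P(N\ge1)\ge\frac1{24}.
$$

By symmetry, $I(W;V_u)$ is the same for all $u\in C_n^m$. The chain rule applied to $\lfloor n/m\rfloor$ disjoint, hence independent, blocks gives

$$
\lfloor n/m\rfloor\, I(W;V_u)\le I(W;V)\le\log2 .
$$

Since $\beta\le1$, we obtain $B_m^2\le m\log2/(2\lfloor n/m\rfloor)$. This tends to zero when $m=o(\sqrt n)$. $\blacksquare$

### E.2 Proof of Proposition 2

Let $T$ be a fair bit and let $X$ be uniform on $[T,T+1)$. The algorithm stores $W=(X_1,\dots,X_n)$ and predicts

$$
f(w,x)=\mathbf 1\{x\ge1,\ x\notin w\}.
$$

The training loss is zero, and almost surely no fresh feature appears in $W$. So $\overline{\mathrm{gen}}=\mathbb E[N/(N+2)]\to1$, where $N$ is Binomial$(n,1/2)$. Definition 2 of [L] gives the gap the opposite sign. For that convention, replace $x\notin w$ by $x\in w$; the rest of the proof is unchanged.

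Every loss value has the form $j/(k+2)$ with integers $0\le j,k\le n$. A pair of losses, or their difference, therefore has entropy at most $4\log(n+1)$. This bounds the information terms in both theorems. By Jensen's inequality and $\mathbb E[(\beta(S)+\beta(\bar S))^2]\le4\,\mathbb E[\beta(V)^2]$, both right-hand sides are at most

$$
\sqrt{8n\log(n+1)\,\mathbb E[\beta(V)^2]} .
$$

Finally,

$$
\mathbb E[\beta(V)^2]\le4\,\mathbb E\frac1{(N+1)(N+2)}=\frac{4\cdot2^{-n}}{(n+1)(n+2)}\sum_{k=0}^n\binom{n+2}{k+2}\le\frac{16}{n^2}.\qquad\blacksquare
$$
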